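# Pac-learning Clauses and Recursive Programs of Arbitrary Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

Clauses of constant locality are known to be pac-learnable, and several larger languages have been proved hard, one at a time. In this paper we classify the languages that are defined by the shapes of their clauses, and obtain three main results. First, under a randomized form of FPT ≠ W[2], such a language, with arbitrary determinacy declarations, is pac-learnable if and only if it can be rewritten with constant locality. Second, under the randomized strong exponential time hypothesis, we find the exact exponent of the learning time for every shape with the usual input/output declarations. Third, we prove an unconditional dichotomy for recursive programs without determinacy declarations that have any number of clauses, boundedly many invented predicates, and boundedly many calls per clause. Every such language either reduces to propositional decision lists or simulates all juntas.

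## Introduction

A basic goal of the theory of inductive logic programming is to say which restrictions on logic programs permit efficient learning. Determinate clauses of constant depth were an early success [Muggleton and Feng, 1992; Džeroski *et al.*, 1992]. Cohen [1994] later proved that clauses of constant *locality* are pac-learnable, and that they can express all determinate clauses of constant depth. He asked whether local clauses can be learned more efficiently, and what happens when recursion is added.

Many negative results are also known. They cover existential conjunctions [Haussler, 1989], deep determinate and shallow indeterminate clauses [Kietz, 1993; Cohen, 1993], every language of clauses that includes all paths [ten Cate *et al.*, 2024], and linear recursive local clauses [Cohen, 1995b]. Each result concerns languages that contain one particular hard family. Such results leave room for learnable languages that avoid these families. Indeed, locality itself was found after the obvious generalizations of determinacy had been ruled out.

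In this paper we treat all shapes at once. A *template* is a clause or program whose background predicate symbols have been left blank, and any set of templates defines a language. Under assumptions stated below, we prove the following.

- A language of single clauses is pac-learnable exactly when it is semantically local (Theorem 1). Templates may declare arbitrary functional dependencies, and the learner may output any clause. If each example carries its own facts, the same boundary holds for hypotheses of every form (Theorem 8).
- A template with input/output declarations has an easily computed *weight* $w$. It can be learned in time about $n^w$, and not in time $n^{w-\eta}$ (Theorem 6). This gives the optimal exponents for local and for determinate clauses. In particular, the doubly exponential cost of depth is necessary.
- A language of recursive programs, with boundedly many defined predicates and calls per clause and no dependencies, is predictable exactly when it reduces to decision lists over programs of constant size (Theorem 10 and Corollary 15). The assumption used for this is also necessary.

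The closest earlier classification is that of ten Cate, Dalmau and Kolaitis [2013], for unions of nonrecursive clauses over a fixed schema, restricted through their Gaifman graphs. It does not address determinacy, recursion or exponents. Another line of work fixes the database and leaves the shape unrestricted [Chen and Valeriote, 2019]. The form of Theorem 1 is modelled on the classification of query *evaluation* by Grohe, Schwentick and Segoufin [2001], where the boundary is treewidth.

## Formal Preliminaries

### Logic Programs

Clauses contain no function symbols and, unless we say otherwise, no constants. We fix a bound $a\ge2$ on the arity of body literals, and write $[k]=\{1,\dots,k\}$. A *database* is a finite set of ground facts over *background* predicates. The target predicate is not a background predicate. A nonrecursive clause *covers* a fact $e$ if some substitution maps its head to $e$ and its body into the database.

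A variable is *free* if it is not in the head. Call two body literals adjacent if they share a free variable. A clause is *$k$-local* if each connected component has at most $k$ literals. A clause is *linked* if each body literal is joined to the head by a chain of literals in which neighbours share a variable.

### Learning Models

In the *fixed database* model, the learner is given a database of $n_b$ facts, the arity $n_e$ of the target predicate, a bound $n_t$ on the size of the target, and $\epsilon,\delta>0$. It draws labelled facts from an unknown distribution. With probability $1-\delta$ it must return a hypothesis of error at most $\epsilon$. Learners may be randomized, and have random access to the examples they draw.

We call a language *pac-learnable* if one algorithm does this for all databases, in time polynomial in $n_b,n_e,n_t,1/\epsilon,1/\delta$, and returns a nonrecursive clause. The clause need not belong to the language. We use Theorem 1 of Cohen [1994], whose proof shows that for fixed $k$ the $k$-local clauses with distinct head variables are learnable, with $k$-local hypotheses, in time polynomial in $n_b,n_e,1/\epsilon,1/\delta$.

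A language is *predictable* if it can be learned in polynomial time with arbitrary polynomial-time evaluable hypotheses [Pitt and Warmuth, 1990].

Over a fixed database, a target of bounded arity can simply be memorized. Recursive programs are therefore studied on *extended instances* [Cohen, 1995b]. An extended instance is a pair $(e,D)$, where the database $D$ belongs to the example. It is positive if the program and $D$ together prove $e$. Here the learner is given the list of background predicates, and its time may also be polynomial in the length of that list and the size of the examples.

### Complexity Assumptions

In the following, algorithms are randomized with bounded error, and $f$ ranges over computable functions.

**(W)** No algorithm solves the following *cover problem* in time $f(k)$ times a polynomial. Given a set $U$ and families $\mathcal S_1,\dots,\mathcal S_k$ of subsets of $U$, are there $S_i\in\mathcal S_i$ with union $U$? This is the randomized form of FPT ≠ W[2] [Downey and Fellows, 1999].

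**(S)** For every $\eta>0$ there is a $q$ such that satisfiability of $q$-CNF formulas in $v$ variables cannot be decided in time $O(2^{(1-\eta)v})$. This is the randomized strong exponential time hypothesis [Impagliazzo and Paturi, 2001].

**(J)** No algorithm predicts $k$-juntas, under all distributions, in time $f(k)\,\mathrm{poly}(n,1/\epsilon,1/\delta)$. A *$k$-junta* is a Boolean function of $n$ bits that depends on at most $k$ of them.

Known junta learners take time $n^{\Omega(k)}$ even for the uniform distribution; see Mossel *et al.* [2004]. Vardi [2026] derives hardness for slowly growing $k$ from lattice assumptions, although that result does not imply (J).

## Templates

### Clause Templates

A *clause template* is a linked clause with distinct head variables and a nonempty body of *slots*. A slot is a list of at most $a$ variables with no predicate symbol. It may carry any number of *dependencies* $A\to V$, where $A$ is a nonempty set of its variables and $V$ is one of its variables.

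A *relation* for a slot is a finite set of assignments of constants to its variables. It satisfies $A\to V$ if any two members that agree on $A$ agree on $V$.

An *instance* of a template is made by filling the slots with background predicates, which need not be distinct. Unused variables may be added to the head, and its arguments may be reordered. The instance is *legal* for a database if the relation that each slot receives satisfies that slot's dependencies. For a set $\mathcal T$ of templates, $L(\mathcal T)$ is the language of legal instances. With extended instances, the target must be legal for every example.

Templates are essentially the metarules of Muggleton *et al.* [2015], with a separate predicate variable for each slot. Bounds on locality, depth, treewidth or the number of free variables all define sets of templates.

A template is *moded* if it uses only the usual declarations of determinacy, as follows. The slots are ordered. The *inputs* of a slot are its variables that occur in the head or in an earlier slot, and the others are its *outputs*. Each slot has either no dependencies, or exactly the dependencies from its set of inputs to each output.

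### Span and Weight

Head variables have *level* 0. The level of another variable $V$ is the least $j$ for which some slot has a dependency $A\to V$ with all of $A$ at levels below $j$. If there is no such $j$, the level is $\infty$ and $V$ is *loose*. Otherwise $V$ is *fixed*.

The *blocks* of a template are the connected components of its slots, two slots being adjacent if they share a loose variable. The *span* of the template is the larger of its greatest finite level and its greatest block size.

For each fixed free variable $V$, choose a slot $B$ and a dependency $A\to V$ that witness its level. Put
$$Sup(V)=\{B\}\cup\bigcup_{V'\in A}Sup(V'),$$
where $Sup(X)=\emptyset$ for a head variable $X$. The *piece* of a block consists of the block together with $Sup(V)$ for every fixed variable $V$ in it.

In a moded template there is at most one dependency into each variable, so the pieces involve no choices. The *weight* of a piece is its number of slots plus its number of head variables. The weight $w(T)$ of a moded template $T$ is the greatest weight of its pieces. Figure 1 gives an example.

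```
Template                     An instance
p(X) ←                       well_placed(X) ←
    B1(X,Y)    X → Y             office(X,Y),
    B2(Y,Z)                      adjoins(Y,Z),
    B3(Z)                        kitchen(Z),
    B4(Y,W)    Y → W             building(Y,W),
    B5(W)                        modern(W).

Levels:  X 0,  Y 1,  W 2,  Z ∞
Blocks:  {B1}  {B2,B3}     {B4}     {B5}           span 2
Pieces:  {B1}  {B1,B2,B3}  {B1,B4}  {B1,B4,B5}     weight 4

A flow of order 4 with root B3 (unlisted sets are empty):
    α(B1) = {2}    α(B2) = {3}     α(B3) = {4}
    π(X)  = {1}    π(Y)  = {1,2}   π(Z)  = {1,2,3,4}
```

*Figure 1: A moded template, and a flow as defined in the proof of Theorem 1*

### Program Templates

A *program template* is a finite list of clauses whose heads use at most $a$ *defined* predicates, each of arity at most $a$. One of these is the target, and the others are invented. The variables of each head are distinct and occur in the body.

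A body contains any number of slots, without dependencies, and at most $a$ *calls*, which are literals with defined predicates. The number of clauses, their lengths and the pattern of recursion are unrestricted. An instance is made by filling the slots.

## Formal Results

### Locality Is Necessary

**Theorem 1** *Assume (W). For a recursively enumerable set $\mathcal T$ of clause templates, the following are equivalent.*

*(a) $L(\mathcal T)$ is pac-learnable.*

*(b) There is a $k$ such that, over every database, every legal instance is equivalent to a $k$-local clause with the same head.*

*(c) The templates in $\mathcal T$ have bounded span.*

*If these conditions fail, then no learner runs even in time $f(n_t)\,\mathrm{poly}(n_b,n_e,1/\epsilon,1/\delta)$.*

**Proof:** Cohen's theorem gives (b) ⇒ (a). For (c) ⇒ (b) we extend his rewriting of determinate clauses.

**Lemma 2** *A legal instance covers $e$ if and only if each of its pieces, taken alone with the same head, covers $e$.*

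**Proof of lemma:** One direction is immediate. For the other, let $\theta_K$ be a substitution showing that the piece of block $K$ covers $e$. By induction on level, two substitutions that agree on the head and satisfy $Sup(V)$ agree on $V$. So $\theta_K(V)$ is the same for all blocks $K$ containing a fixed variable $V$. A loose variable occurs in only one block. Hence the restrictions of the $\theta_K$ to their blocks combine into one substitution that satisfies every slot. ∎

If the span is bounded, so is the size of the pieces. Conjoining the pieces, with their free variables renamed apart, gives (b).

It remains to prove (a) ⇒ (c). The idea is that a template of large span can route many independent bits to one slot without violating its dependencies.

A *flow of order $k$* consists of a *root* slot, a set $\alpha(B)\subseteq[k]$ for each slot, and a set $\pi(V)\subseteq[k]$ for each variable. We say that $V$ *carries* the members of $\pi(V)$. Two conditions must hold.

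- **(F1)** For each dependency $A\to V$ of a slot $B$, we have $\pi(V)\subseteq\alpha(B)\cup\bigcup_{V'\in A}\pi(V')$.
- **(F2)** For each $i\in[k]$ there is a sequence of slots, ending at the root, in which neighbours share a variable carrying $i$. Its first slot $B$ either has $i\in\alpha(B)$ or contains a head variable carrying $i$.

The *load* is the greatest size of a set $\alpha(B)$, or of a set $\pi(X)$ with $X$ in the head. Condition (F1) is related to the colourings that Gottlob *et al.* [2012] use to bound query sizes.

**Lemma 3** *A template of span at least $k$ has a flow of order $k$ and load at most $a$ in which head variables carry nothing.*

**Proof of lemma:** Suppose first that some block contains distinct slots $B_1,\dots,B_k$. Take $B_1$ as root. Let $\alpha(B_i)=\{i\}$, and let $\alpha$ be empty elsewhere. Let loose variables carry $[k]$ and fixed variables carry nothing. If $A\to V$ is a dependency and $V$ is loose, then $A$ contains a loose variable, so (F1) holds. The connectedness of the block gives (F2).

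Otherwise some variable has finite level at least $k$. A variable of finite level $j>0$ shares a slot with one of level $j-1$. So there are variables $V_0,\dots,V_k$, with $V_j$ at level $j$, and slots $B_j$ containing $V_{j-1}$ and $V_j$. Take $B_k$ as root, and put
$$\pi(V)=\{i\in[k]: i\le \mathrm{level}(V)\},\qquad \alpha(B)=[k]\cap\{\mathrm{level}(V):V\text{ in }B\}.$$
For any dependency $A\to V$, the level of $V$ is at most one more than the greatest level in $A$. This gives (F1). The sequence $B_i,\dots,B_k$ gives (F2). ∎

Fix a flow. For a function $g:\{0,1\}^k\to\{0,1\}$, a slot $B$ and a vector $y\in\{0,1\}^{\alpha(B)}$, let $R(B,g,y)$ consist of the assignments
$$V\mapsto(V,\ b|_{\pi(V)})\qquad(V\text{ in }B).$$
Here $b$ ranges over the vectors in $\{0,1\}^k$ with $b|_{\alpha(B)}=y$. If $B$ is the root, we also require $g(b)=1$. We call $b$ a *witness* for the assignment.

**Lemma 4** *The relation $R(B,g,y)$ satisfies the dependencies of $B$. Further, let $z\in\{0,1\}^k$, give each slot $B$ the relation $R(B,g,z|_{\alpha(B)})$, and bind each head variable $X$ to $(X,z|_{\pi(X)})$. Then the body is satisfiable if and only if $g(z)=1$.*

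**Proof of lemma:** If two assignments agree on $A$, their witnesses agree on $\alpha(B)$ and on every index carried by $A$. Now (F1) gives the first claim.

If $g(z)=1$, use the witness $z$ in every slot. Conversely, given a satisfying substitution, choose a witness for each slot. Along the sequence that (F2) provides for $i$, every witness has $i$th bit $z_i$. So the witness of the root is $z$, and $g(z)=1$. ∎

We now turn a learner into an algorithm for the cover problem. The passage from learning to consistency is due to Pitt and Valiant [1988]. To handle arbitrary hypothesis clauses we map the product of the positive examples to the negative one, a criterion used by Horváth and Turán [2001].

**Lemma 5** *Let $T$ have a flow of order $k$ and load $\ell$. A cover problem with $U\neq\emptyset$ and $1\le|\mathcal S_i|\le N$ can be decided by one run of a learner for $L(\{T\})$, with*
$$n_b,n_e\le c|U|N^\ell,\qquad \epsilon=1/(|U|+2),\qquad\delta=1/3.$$
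*If this run has time bound $\tau$, the total time is at most $c(\tau+N^\ell)\,\mathrm{poly}(|U|,\log N,\log\tau)$. The number $c$ is computable from $T$ and $k$.*

**Proof of lemma:** Add a new point $\bot$. For $u\in U\cup\{\bot\}$ and $S\subseteq U$, let $\chi_u(S)$ be 1 if $u\in S$ or $u=\bot$, and 0 otherwise. We apply $\chi_u$ to tuples of sets coordinatewise. Let $g_u$ be OR for $u\in U$, and let $g_\bot$ be NAND. Write $\mathcal S_J=\prod_{i\in J}\mathcal S_i$.

The database has a predicate $r_{B,s}$ for each slot $B$ and each $s\in\mathcal S_{\alpha(B)}$. For every $u\in U\cup\{\bot\}$, this predicate holds of the tuples given by $R(B,g_u,\chi_u(s))$, with each constant tagged by $u$. Constants thus have the form $(u,V,y)$. We call $u$ the *region* of the constant and $V$ its *sort*.

The target predicate has one position for each head variable $X$ and each $s\in\mathcal S_{\pi(X)}$. The example $e_u$ has the constant $(u,X,\chi_u(s))$ in that position. We label $e_\bot$ negative and the other examples positive. The size bounds are clear.

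Every fact lies in one region, and every argument position admits only one sort. In particular, a linked clause that covers $e_u$ binds all of its variables in region $u$.

*If there is a cover, some legal instance is consistent with the labels.* Let $S=(S_1,\dots,S_k)$ be a cover. Fill slot $B$ with $r_{B,S|_{\alpha(B)}}$, and put $X$ at position $(X,S|_{\pi(X)})$. Dependencies have nonempty left sides, so they can be checked one region at a time. By Lemma 4 the instance is legal, and it covers $e_u$ exactly when $g_u(\chi_u(S))=1$. This is true for $u\in U$ and false for $u=\bot$.

*If there is no cover, no linked clause is consistent.* Let a linked clause $H$ cover $e_u$ by a substitution $\theta_u$, for every $u\in U$. A variable $Z$ of $H$ has values $\theta_u(Z)=(u,V,y^u)$, with a sort $V$ independent of $u$. Define $\theta(Z)=(\bot,V,y)$, where for $i\in\pi(V)$
$$y_i=1\iff\{u\in U:y^u_i=1\}\in\mathcal S_i .$$
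At head position $(X,s)$ the displayed set is $s_i$. Therefore $\theta$ maps the head to $e_\bot$.

Now take a body literal with predicate $r_{B,s}$, and let $b^u$ be a witness for its image under $\theta_u$. For $i\in[k]$ put $\beta_i=\{u\in U:b^u_i=1\}$, and let $b_i=1$ exactly when $\beta_i\in\mathcal S_i$. Under $\theta$, an argument of sort $V$ becomes $(\bot,V,b|_{\pi(V)})$.

For $i\in\alpha(B)$ we have $\beta_i=s_i$, so $b_i=1=\chi_\bot(s_i)$. If $B$ is the root, each $b^u$ contains a 1, so the $\beta_i$ have union $U$. As there is no cover, some $\beta_i$ lies outside $\mathcal S_i$, and hence $g_\bot(b)=1$. Thus $b$ witnesses that the image of the literal under $\theta$ is in the database. It follows that $H$ covers $e_\bot$.

*Consistency of a linked clause can be tested quickly.* A clause that uses an unknown predicate, or uses one variable at two sorts, covers no example. Otherwise, to test $e_u$, introduce an unknown for each bit of each variable's value and each bit of each literal's witness. The constraints are equalities, prescribed values, and one further constraint per root literal. That constraint says "some bit is 1" if $u\in U$, and "some bit is 0" if $u=\bot$. Merge the equal unknowns, set the unforced ones to 1 or to 0 respectively, and check the constraints. This takes nearly linear time.

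Finally, run the learner on the uniform distribution over the $|U|+1$ examples, stopping it at its time bound. Delete from its hypothesis the literals not linked to the head, and accept if the result is consistent. With no cover, we never accept. With a cover, the hypothesis is consistent with probability at least $2/3$. In that event the deleted literals are jointly satisfiable, so deleting them changes nothing. ∎

Suppose now that (c) fails. Given a cover problem with $k$ families, enumerate $\mathcal T$ until a template of span at least $k$ appears. The time this takes, and the size of the template, are computable functions of $k$. By Lemmas 3 and 5, a learner with time $f(n_t)\,\mathrm{poly}(n_b,n_e,1/\epsilon,1/\delta)$ would contradict (W). ∎

### The Exact Cost of Learning

Flows also determine the degree of the polynomial. Write $n=n_b+n_e$.

**Theorem 6** *(a) For fixed $w$, the legal instances of all moded templates of weight at most $w$ are pac-learnable in time $n^w\,\mathrm{poly}(n_t,\log n,1/\epsilon,1/\delta)$.*

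*(b) Assume (S). For every moded template $T$ and every $\eta>0$, the language $L(\{T\})$ is not pac-learnable in time $n^{w(T)-\eta}\,\mathrm{poly}(1/\epsilon,1/\delta)$.*

**Proof:** (a) A *candidate* is a clause whose body has $s$ literals and uses $h$ head variables, where $s+h\le w$. There are boundedly many argument patterns, and hence $O(n^w)$ candidates. We can list those that cover a given example in time $O(n^w)$: for each pattern, try every $s$-tuple of facts and every $h$-tuple of head positions.

By Lemma 2, the target is a conjunction of at most $n_t$ candidates. Draw $m$ examples and keep the candidates that cover all the positive ones. Following Haussler [1988], repeatedly choose the candidate that rejects the most remaining negative examples. After $O(n_t\log m)$ choices, the conjunction of the chosen candidates is consistent with the sample. It can be written as one clause and described by $O(n_t\log m\log n)$ bits. By the Occam bound [Blumer *et al.*, 1987], a sample size polynomial in $n_t,\log n,1/\epsilon,1/\delta$ suffices.

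(b) Let $\Lambda$ be a piece of weight $w=w(T)$, and let $K$ be its block. Since $T$ is linked, $w\ge2$. We build a flow of order $w$ and load 1 whose indices are the slots and head variables of $\Lambda$.

The root is any slot of $K$. Let $\alpha(B)=\{B\}$ for $B\in\Lambda$. A head variable of $\Lambda$ carries itself. A fixed free variable $V$ of $\Lambda$ carries the slots of $Sup(V)$ and the head variables in them. The loose variables of $K$ carry every index. All other sets are empty.

Because $T$ is moded, every variable $V'$ in a slot of $Sup(V)$ is fixed and has $Sup(V')\subseteq Sup(V)$. Hence $Sup(V)\subseteq\Lambda$ for every fixed variable $V$ of $\Lambda$, and all loose variables of $\Lambda$ lie in $K$.

To check (F1), take a dependency $A\to V$ of a slot $B$, with $V$ in $\Lambda$. If $V$ is fixed, then $\pi(V)=\{B\}\cup\bigcup_{V'\in A}\pi(V')$. If $V$ is loose, then $A$ contains a loose variable of $K$. For (F2), an index that is not a slot of $K$ is carried by some fixed variable of $K$. It reaches that variable along the dependencies that define $Sup$. Inside $K$, every index reaches the root through loose variables.

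We now use the splitting idea of Pătraşcu and Williams [2010]. Given a $q$-CNF formula in $v$ variables, divide the variables into $w$ groups of size at most $\lceil v/w\rceil$. Let $U$ be the set of its $O(v^q)$ disjunctions. For each assignment to group $i$, put into $\mathcal S_i$ the set of disjunctions that the assignment satisfies. A cover exists exactly when the formula is satisfiable.

We may assume $\eta\le1$. Lemma 5 applies with $n\le2^{v/w}\mathrm{poly}(v)$. The supposed learner therefore decides satisfiability in time $2^{(1-\eta/w)v}\mathrm{poly}(v)$ for every $q$, contrary to (S). ∎

**Corollary 7** *Assume (S). In the sense of Theorem 6, the optimal exponent for linked $k$-local clauses is $ak$ when $k\ge2$. For moded determinate clauses of depth $d$ it is*
$$1+a\sum_{j=0}^{d}(a-1)^j .$$

**Proof:** With no dependencies, the pieces are the blocks. A block either is one slot of weight at most $a+1\le ak$, or has at most $k$ slots, each with at most $a-1$ head variables. The weight $ak$ is attained by $k$ slots that share one free variable and nothing else.

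In the determinate case every variable has level at most $d$, and every block is one slot. A variable of level at most $j$ contributes at most $t_j$ to the weight, where $t_0=1$ and $t_j=1+(a-1)t_{j-1}$. So the weight is at most $1+at_d$. This is attained by a slot whose $a$ arguments are computed by disjoint complete $(a-1)$-ary trees of depth $d$. ∎

For $a=3$ the second exponent is $3\cdot2^{d+1}-2$. Cohen [1994] observed that the known algorithms for determinate clauses take time doubly exponential in depth. Under (S), this is true of every algorithm that outputs a clause.

### Hypotheses of Arbitrary Form

We next allow the learner to use any representation.

**Theorem 8** *Assume (J), and let $\mathcal T$ be a recursively enumerable set of clause templates.*

*(a) $L(\mathcal T)$ is predictable from extended instances if and only if the span is bounded.*

*(b) If the templates are moded, then $L(\mathcal T)$ is predictable in the fixed database model if and only if the number of head variables in a piece is bounded.*

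**Proof:** The following notion will serve for programs as well as clauses. A template is *$k$-universal* if there are

- a target fact $e$,
- a set $\alpha(B)\subseteq[k]$ of size at most $a$ for each slot $B$, and
- relations $R(B,g,y)$ that satisfy the dependencies of $B$,

with the following property. For all $g:\{0,1\}^k\to\{0,1\}$ and $z\in\{0,1\}^k$, the template with relations $R(B,g,z|_{\alpha(B)})$ proves $e$ if and only if $g(z)=1$.

**Lemma 9** *Suppose a recursively enumerable set contains a $k$-universal template for every $k$. If its instances are predictable from extended instances, then (J) is false.*

**Proof of lemma:** Universality has a finite, checkable certificate. Given $k$, we can therefore find a template and a certificate by search.

Introduce a predicate $r_{B,g,s}$ for each $B$, each $g$ and each $s\in[n]^{\alpha(B)}$. Map $x\in\{0,1\}^n$ to $(e,D_x)$, where $D_x$ gives $r_{B,g,s}$ the relation $R(B,g,(x_{s_i})_{i\in\alpha(B)})$. The vocabulary and the examples have size at most $f(k)n^a$.

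For $j\in[n]^k$, the instance with predicates $r_{B,g,j|_{\alpha(B)}}$ is legal for every $D_x$. It covers $(e,D_x)$ exactly when $g(x_{j_1},\dots,x_{j_k})=1$. A polynomial predictor thus learns $k$-juntas within the time forbidden by (J). ∎

(a) If the span is unbounded, Lemmas 3 and 4 supply $k$-universal templates for all $k$, and Lemma 9 applies. If it is bounded, Lemma 2 makes the target a conjunction drawn from polynomially many clauses of constant size. Valiant's [1984] algorithm learns such a conjunction.

(b) Suppose each piece has at most $h$ head variables. Treat all constants outside the database as one constant. By Lemma 2, the target is a conjunction of conditions that each forbid one tuple of constants at a list of at most $h$ positions. There are polynomially many such conditions, so Valiant's algorithm applies again.

Conversely, suppose a piece has at least $k$ head variables. Build its flow as in Theorem 6, and discard all indices except $k$ head variables. Every $\alpha(B)$ is now empty. Put the relations $R(B,g,\emptyset)$, for all $B$ and $g$, into one database under separate predicates.

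Map $x\in\{0,1\}^n$ to a fact with an argument $(X,x_j)$ for each of the $k$ chosen variables $X$ and each $j\in[n]$. Add an argument $(X,\emptyset)$ for each other head variable. By Lemma 4, every $k$-junta is computed by a legal instance. If such pieces exist for all $k$, we can find them by enumeration, and a predictor contradicts (J). ∎

### Recursion and Invented Predicates

We now turn to program templates and extended instances. The following definition takes the place of constant locality.

A *$c$-test* asks whether a program of at most $c$ literals, together with $D$, proves a given atom. The program and the atom may use the arguments of $e$ as constants. For fixed $c$ there are polynomially many tests, and each can be evaluated in polynomial time.

A concept is *$c$-simple* if it is a Boolean function of at most $c$ conjunctions and disjunctions of $c$-tests. These conjunctions and disjunctions may have any length. A set of templates is *simple* if, for some $c$, all of its instances are $c$-simple.

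Simple sets are predictable by a standard argument (compare Blum and Singh [1990]). Each conjunction or disjunction is a 1-decision list over the tests. Form all tuples consisting of one entry from each list, and order them lexicographically. The first tuple whose entries all fire determines the value of every list. A $c$-simple concept is therefore a $c$-decision list, which the algorithm of Rivest [1987] learns.

The next theorem needs no complexity assumption.

**Theorem 10** *Every set $\mathcal P$ of program templates has exactly one of the following properties: it is simple, or it contains a $k$-universal template for every $k$.*

The proof identifies four sources of universality. They are large blocks, derivations that need many different clauses, many long clauses, and long conjunctions applied to constants outside the query. It then shows that there are no others.

**Proof:** The two properties exclude each other. Apply the construction of Lemma 9 to the parity of $k$ bits. A $c$-test depends on at most $ac$ bits. If the instance is $c$-simple, parity is then a decision list whose entries each depend on at most $ac^2$ bits. The first entry that ever fires makes parity constant on a subcube that fixes at most $ac^2$ bits. Hence $k\le ac^2$.

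Now suppose that neither property holds. Fix $k\ge2$ such that no template in $\mathcal P$ is $k$-universal. (A $k'$-universal template is $k$-universal for every $k\le k'$.) Choose templates $\Pi_1,\Pi_2,\dots$ in $\mathcal P$ such that $\Pi_j$ has an instance that is not $j$-simple. We will find one $c$ that works for infinitely many $\Pi_j$, which is a contradiction.

An *interpretation* gives a relation to each slot. We will use the fact that a map of constants which takes one interpretation into another takes derivations to derivations.

A clause is *needed* if, for some interpretation $I$ and target fact $e$, the template proves $e$ with that clause and does not prove it without. Delete unneeded clauses one at a time. This affects neither the concepts defined nor universality, so we may assume that every clause is needed.

The *blocks* of a clause are the components of its body under sharing of free variables. A block is *plain* if it contains no call. Its *base* is then the set of head variables in it. A plain block affects the program only through the relation that it defines on its base.

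A plain block can be made to define any finite relation on its base. If it has no free variable, it is a single slot. Otherwise, for each desired tuple, give all the free variables a constant that names the tuple, and put the resulting assignments into the slots. Connectedness forces every solution to use a single name.

**Lemma 11** *The blocks in the templates $\Pi_j$ have bounded size.*

**Proof of lemma:** Ignore the calls in a clause $\Gamma$, and consider the components of its slots under sharing of free variables. A block consists of at most $a$ calls and at most $a^2$ such components. So it suffices to show that each component has fewer than $k$ slots.

Suppose one contains distinct slots $B_1,\dots,B_k$, and let $I,e$ show that $\Gamma$ is needed. Replace each constant $t$ by the pairs $(t,b)$, for $b\in\{0,1\}^k$. Give every slot all assignments whose first coordinates form a member of its relation in $I$.

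In the slots of the chosen component, keep only the assignments whose free variables have a common second coordinate $b$ with $g(b)=1$. In $B_i$, require also that $b_i=z_i$. Let $e'$ be $e$ with all second coordinates zero.

If $g(z)=1$, then every fact whose first coordinates form a fact derivable from $I$ is derivable. This follows by induction on derivations. Head variables are distinct, so they can take any second coordinates, and we give the free variables the second coordinate $z$. In particular, $e'$ is proved.

If $g(z)=0$, the component cannot be satisfied, since its common $b$ would have to equal $z$. A derivation of $e'$ would then project to a derivation of $e$ without $\Gamma$, and there is none. So the template is $k$-universal, a contradiction. ∎

The *type* of a clause consists of its head, its nonplain blocks, and the set of bases of its plain blocks, up to renaming of variables. We may draw the defined predicates from a fixed finite list. By Lemma 11 there are then finitely many types.

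A clause can *imitate* any interpreted clause of the same type. It copies the relations in the nonplain blocks. Each of its plain blocks with base $E$ is made to define the intersection of the relations defined by the other clause's plain blocks with base $E$. A clause that has a slot can also be *switched off*, by emptying that slot.

Pass to a subsequence in which the number of clauses of each type either is constant or tends to infinity. Call a clause *plentiful* if its type is of the second kind, and *scarce* otherwise. Two clauses of the same type that have no slots are duplicates, and cannot both be needed. So every plentiful clause has a slot.

**Lemma 12** *Whenever $\Pi_j$ proves a target fact, the scarce clauses together with fewer than $2^k$ plentiful clauses prove it.*

**Proof of lemma:** Otherwise there are $I$, $e$ and a set $Q$ of at least $2^k$ plentiful clauses of $\Pi_j$ that is minimal for proving $e$ together with the scarce clauses. Name $2^k$ distinct members of $Q$ as $\Gamma_b$, for $b\in\{0,1\}^k$.

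Take a later template that has at least $k|Q|$ clauses of each plentiful type. Let its scarce clauses imitate those of $\Pi_j$. Let each member of $Q$ be imitated by $k$ clauses, and switch off the rest. Finally, switch off the $i$th imitation of $\Gamma_b$ exactly when $g(b)=0$ and $z_i=b_i$.

Each slot depends on at most one bit of $z$. A member of $Q$ loses all its imitations exactly when it is $\Gamma_z$ and $g(z)=0$. By minimality, $e$ is proved exactly when $g(z)=1$. So the later template is $k$-universal, a contradiction. ∎

Call a clause *long* if it has at least $k$ slots.

**Lemma 13** *The templates $\Pi_j$ have boundedly many long clauses.*

**Proof of lemma:** It suffices to show that each plentiful type has fewer than $2^{k+1}$ long clauses. Suppose one has at least that many, and let $\Gamma$ be among them. Let $I,e$ show that $\Gamma$ is needed, and let $Q$ be the set of plentiful clauses supplied by Lemma 12. Then $\Gamma\in Q$.

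Outside $Q$ there are distinct long clauses $\Gamma_b$ of the same type, one for each $b\in\{0,1\}^k$. Interpret the scarce clauses and $Q-\{\Gamma\}$ as in $I$. Let every $\Gamma_b$ imitate $\Gamma$, and switch off all other clauses. Now choose $k$ slots of $\Gamma_b$, and empty the $i$th unless $z_i=b_i$ and $g(b)=1$.

Some imitation of $\Gamma$ survives exactly when $g(z)=1$, and this is exactly when $e$ is proved. So the template is $k$-universal, a contradiction. ∎

If a clause has at least $k$ plain blocks with base $E$, call the set of all those blocks a *bundle*. Let $\Pi_j^\circ$ be $\Pi_j$ with each bundle replaced by one slot on its base. Since plain blocks can define arbitrary relations, every interpretation of $\Pi_j^\circ$ is realized by an interpretation of $\Pi_j$.

**Lemma 14** *If $\Pi_j^\circ$ proves a target fact $e$, it still does so after we remove from the bundle slots every tuple that has a constant not in $e$.*

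**Proof of lemma:** Suppose not, and remove these tuples one at a time. We obtain an interpretation $I$, a bundle slot $A$, and a tuple $t\in I(A)$ containing a constant $d$ not in $e$, with the following property. The fact $e$ is provable from $I$, but not from the interpretation $I^-$ in which $t$ is removed from $A$.

For $b\in\{0,1\}^k$, let $h_b$ rename $d$ to a new constant $d_b$. Let $I'$ be the union, slot by slot, of the interpretations $h_b(I^-)$. Interpret $\Pi_j$ so as to realize $I'$, except in the bundle $A$. For $i\le k$, let the $i$th block of $A$ define
$$I'(A)\cup\{h_b(t): b_i=z_i,\ g(b)=1\}.$$
Let any further blocks of $A$ define $I'(A)$ together with all the tuples $h_b(t)$.

The tuples $h_b(t)$ are distinct. So if $g(z)=1$, the bundle defines $I'(A)\cup\{h_z(t)\}$. Then $h_z$ maps $I$ into the new interpretation and fixes $e$, so $e$ is proved.

If $g(z)=0$, the bundle defines $I'(A)$. Renaming every $d_b$ to $d$ maps $I'$ into $I^-$ and fixes $e$, so $e$ is not proved. Again the template is $k$-universal, a contradiction. ∎

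We can now finish. By Lemma 11, the clauses of $\Pi_j^\circ$ have bounded size. Bundles occur only in long clauses, so by Lemma 13 there are boundedly many of them.

Let $P$ be an instance of $\Pi_j$. Let $P^\circ$ be $P$ with each bundle replaced by a literal with a new predicate. A *bundle atom* is one of these predicates applied to arguments of $e$. There are boundedly many bundle atoms. Say that an atom *holds* if all blocks of its bundle are satisfied at those arguments. This condition is a conjunction of tests of bounded size, one for each block.

For a set $J$ of bundle atoms, let $\Phi_J$ be the disjunction of the tests "$Q\cup J\cup D$ proves $e$". Here $Q$ ranges over the subsets of $P^\circ$ that consist of the scarce clauses and fewer than $2^k$ plentiful ones. These tests also have bounded size. We claim that
$$P\text{ covers }(e,D)\iff\text{for some }J,\text{ every atom of }J\text{ holds and }\Phi_J\text{ is true.}$$
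The implication from right to left follows from monotonicity. For the other direction, let $J$ be the set of atoms that hold, and apply Lemma 14 and then Lemma 12.

There are boundedly many sets $J$. Hence $P$ is $c$-simple for a $c$ that depends on neither $P$ nor $j$. This is the required contradiction. ∎

**Corollary 15** *The following statement is equivalent to (J): a recursively enumerable set of program templates is predictable from extended instances if and only if it is simple.*

**Proof:** Under (J), the statement follows from Theorem 10 and Lemma 9.

Suppose that (J) fails for a function $f$, which we may take to be increasing and time-constructible. Let $\Pi_k$ have $2^k$ clauses for a target of arity zero, each with $k$ slots of arity zero. Pad it to size at least $f(k2^k)$ with clauses for a predicate that is never called.

Index the $2^k$ clauses by $b\in\{0,1\}^k$, and make slot $i$ of clause $b$ true exactly when $z_i=b_i$ and $g(b)=1$. This shows that $\Pi_k$ is $k$-universal, so the set of all $\Pi_k$ is not simple. But the instances of $\Pi_k$ are $k2^k$-juntas. They can be predicted in polynomial time by running the junta learner for the largest $k$ with $f(k2^k)\le n_t$. ∎

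As an illustration, consider the template
$$p(X)\leftarrow B_1(X).\qquad\qquad p(X)\leftarrow B_2(X,Y),\,p(Y).$$
Allowing any number of clauses of the first shape leaves the language simple, since each derivation uses only one of them. Allowing any number of the second shape makes it universal, by the construction in Lemma 12. Adding arbitrarily many slots on $X$ to either clause also makes it universal, by the construction in Lemma 14.

## Conclusions

Earlier work studied the learnability of logic programs one language at a time. We have shown that, among languages of single clauses defined by shape and by functional dependencies, the local clauses of Cohen [1994] express everything that is pac-learnable. For moded templates, the best exponent is the weight of the largest piece. For recursive programs, four constructions account for all hardness, and every language that avoids them can be learned by a propositional algorithm.

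The scope of these results should be kept in mind. The lower bounds rest on (W), (S) or (J). They also use a large supply of background predicates, as Cohen's model permits. They do not classify languages over one fixed vocabulary, or languages that force different slots to have the same predicate.

Two extensions of Theorem 10 remain open. The first is to allow unboundedly many defined predicates. A template can then compute a majority, which is predictable but not simple, so a different criterion is needed. The second is to combine recursion with determinacy. The proof of Lemma 14 duplicates a constant, which dependencies may forbid, and some determinate recursive clauses with long conjunctions are in fact learnable [Cohen, 1995a].

## References

Blum, Avrim and Singh, Mona 1990. Learning functions of *k* terms. In *Proceedings of COLT 1990*.

Blumer, Anselm; Ehrenfeucht, Andrzej; Haussler, David; and Warmuth, Manfred 1987. Occam's razor. *Information Processing Letters* 24(6).

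Chen, Hubie and Valeriote, Matthew 2019. Learnability of solutions to conjunctive queries. *Journal of Machine Learning Research* 20.

Cohen, William W. 1993. Cryptographic limitations on learning one-clause logic programs. In *Proceedings of AAAI-93*.

Cohen, William W. 1994. Pac-learning nondeterminate clauses. In *Proceedings of AAAI-94*.

Cohen, William W. 1995a. Pac-learning recursive logic programs: efficient algorithms. *Journal of Artificial Intelligence Research* 2.

Cohen, William W. 1995b. Pac-learning recursive logic programs: negative results. *Journal of Artificial Intelligence Research* 2.

Downey, Rodney and Fellows, Michael 1999. *Parameterized Complexity*. Springer.

Džeroski, Sašo; Muggleton, Stephen; and Russell, Stuart 1992. Pac-learnability of determinate logic programs. In *Proceedings of COLT 1992*.

Gottlob, Georg; Lee, Stephanie; Valiant, Gregory; and Valiant, Paul 2012. Size and treewidth bounds for conjunctive queries. *Journal of the ACM* 59(3).

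Grohe, Martin; Schwentick, Thomas; and Segoufin, Luc 2001. When is the evaluation of conjunctive queries tractable? In *Proceedings of STOC 2001*.

Haussler, David 1988. Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. *Artificial Intelligence* 36(2).

Haussler, David 1989. Learning conjunctive concepts in structural domains. *Machine Learning* 4(1).

Horváth, Tamás and Turán, György 2001. Learning logic programs with structured background knowledge. *Artificial Intelligence* 128.

Impagliazzo, Russell and Paturi, Ramamohan 2001. On the complexity of *k*-SAT. *Journal of Computer and System Sciences* 62(2).

Kietz, Jörg-Uwe 1993. Some lower bounds for the computational complexity of inductive logic programming. In *Proceedings of ECML 1993*.

Mossel, Elchanan; O'Donnell, Ryan; and Servedio, Rocco 2004. Learning functions of *k* relevant variables. *Journal of Computer and System Sciences* 69(3).

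Muggleton, Stephen and Feng, Cao 1992. Efficient induction of logic programs. In *Inductive Logic Programming*. Academic Press.

Muggleton, Stephen; Lin, Dianhuan; and Tamaddoni-Nezhad, Alireza 2015. Meta-interpretive learning of higher-order dyadic Datalog: predicate invention revisited. *Machine Learning* 100(1).

Pătraşcu, Mihai and Williams, Ryan 2010. On the possibility of faster SAT algorithms. In *Proceedings of SODA 2010*.

Pitt, Leonard and Valiant, Leslie 1988. Computational limitations on learning from examples. *Journal of the ACM* 35(4).

Pitt, Leonard and Warmuth, Manfred 1990. Prediction-preserving reducibility. *Journal of Computer and System Sciences* 41(3).

Rivest, Ronald 1987. Learning decision lists. *Machine Learning* 2(3).

ten Cate, Balder; Dalmau, Víctor; and Kolaitis, Phokion 2013. Learning schema mappings. *ACM Transactions on Database Systems* 38(4).

ten Cate, Balder; Funk, Maurice; Jung, Jean Christoph; and Lutz, Carsten 2024. On the non-efficient PAC learnability of conjunctive queries. *Information Processing Letters* 183. arXiv:2208.10255.

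Valiant, Leslie 1984. A theory of the learnable. *Communications of the ACM* 27(11).

Vardi, Gal 2026. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514.
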